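# Variational Bernstein–von Mises theorems for low-dimensional parameters in sparse linear regression: correlated designs and the sharp sparsity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo, L'Huillier, Ray and Travis proved a Bernstein–von Mises theorem for a variational posterior on $k$ coordinates of an $s$-sparse regression vector. Their theorem requires nearly uncorrelated features and, for standard Gaussian designs, $(k+\log p)s^2\log p=o(n)$. We show that for these designs the necessary and sufficient condition is $ks\log p=o(n)$, and we find the exact worst-case rate in total variation. For sub-Gaussian target columns and an arbitrary nuisance design, $(k+\log p)s\log p=o(n)$ suffices. Under fixed correlation, we show that the coverage of their method can tend to zero. Giving a flat prior to a few nuisance directions, chosen from the design alone, restores the theorem without any low-correlation assumption.

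## 1 Introduction

This paper concerns the Gaussian linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$
where $X\in\mathbb R^{n\times p}$ and $p\ge n$. The target of inference is $\beta_{1:k}=(\beta_1,\dots,\beta_k)^T$, with $k$ allowed to grow. The remaining coordinates $\beta_{-k}$ form a nuisance parameter with at most $s$ non-zero entries.

Castillo, L'Huillier, Ray and Travis (2024), hereafter CLRT, combine a reparametrization of Yang (2019) with the mean-field variational Bayes (VB) approximation of Ray and Szabó (2022). Let $H$ be the projection onto the target columns. CLRT prove a Bernstein–von Mises (BvM) theorem for $\beta_{1:k}$ under compatibility conditions and
$$\frac{\max_{j>k}\|HX_j\|_2}{\max_{j>k}\|(I-H)X_j\|_2}\;s\sqrt{\log p}\to0.\tag{1}$$
For independent standard Gaussian entries, (1) amounts to $(k+\log p)s^2\log p=o(n)$. It fails when a target column has a fixed correlation with a nuisance column, a case that CLRT leave as an open problem.

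More recently, Chen, Fang and Liu (2025) obtained BvM theorems for correlated designs by correcting posterior draws after sampling. They allow more general errors than we do. At the usual sparse contraction rate, however, their conditions require $s\log p=o(\sqrt n)$, a consistent estimator of the precision matrix, and $k=o(n^{1/3})$.

We relax both the sparsity restriction and the correlation restriction in (1).

- For fixed designs, a stepwise preprocessing step replaces (1) by a lower bound on sparse singular values (Theorem 1).
- For sub-Gaussian target columns, $s^2$ can be replaced by $s$, whatever the nuisance design (Theorem 2). This covers the unmodified method of CLRT. It also extends to unknown sparse correlation (Corollary 3).
- For Gaussian designs, the total variation error is $O_P(\sqrt{ks\log p/n})$. This includes autoregressive and equicorrelated designs after one flat direction is added. For the method of CLRT under a standard Gaussian design, the rate is sharp (Theorem 4).
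- Without an adjustment, a single correlated feature can drive the coverage to zero (Proposition 5).

Sparsity beyond $\sqrt n/\log p$ was reached for the debiased LASSO under Gaussian designs by Javanmard and Montanari (2018) and Bellec and Zhang (2022). Theorem 4 uses Gaussian conditioning in the same spirit. In Theorem 2 the design is not Gaussian and the objective is not convex. The main new tool there is Lemma 3, which bounds the Gaussian width of the set of all near-minimizers of the variational objective.

Protecting the nuisance directions that predict the target columns is the idea behind double selection (Belloni, Chernozhukov and Hansen, 2014). Bayesian versions appear in Hahn et al. (2018), Antonelli, Parmigiani and Dominici (2019) and Ray and van der Vaart (2020). Our selection rule is a variant of the forward–backward algorithm of Zhang (2011); Kozbur (2020) also selects controls stepwise. Frequentist inference without a sparse precision matrix goes back to Javanmard and Montanari (2014).

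**Organization.** Section 2 defines the method, Section 3 states the results and Section 4 discusses their limits. The proofs are in Sections A and B of the supplement.

**Notation.** Write $D=X_{1:k}$ for the target columns, $W=X_{-k}$ for the others, and $d=p-k$. We assume $k\le n/2$. The support of a vector $u$ is $S_u$. The true nuisance parameter is $\eta^0=\beta^0_{-k}$, with support $S_0$ of size at most $s$, where $s\ge1$. Put
$$R^2=s\log p.$$
For a matrix $Z$, $\|Z\|$ is the largest Euclidean norm of a column, $\sigma_{\min}(Z)$ is the smallest singular value, and
$$\tilde\phi^Z(t)=\inf\{\|Zu\|_2/(\|Z\|\|u\|_2):0<|S_u|\le t\}.$$
The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The Gaussian width of $T\subset\mathbb R^n$ is $w(T)=E\sup_{\mu\in T}z^T\mu$, with $z\sim\mathcal N_n(0,I_n)$. A random design is always independent of $\varepsilon$. We write "whp" for "with probability tending to one". Constants $c,C>0$ depend only on the constants in the assumptions, and $n$ is taken large.

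## 2 Methodology

### 2.1 Prior and posterior

**Definition 1 (Model selection prior).** The prior $\Pi$ on $\eta\in\mathbb R^d$ draws a size from a distribution $\nu$, then a uniformly random support of that size. The coordinates on the support are independent with density $(\lambda/2)e^{-\lambda|x|}$. Both $\nu$ and $\lambda$ are non-random, and for constants $A_1,\dots,A_4>0$,
$$A_1d^{-A_3}\nu(t-1)\le\nu(t)\le A_2d^{-A_4}\nu(t-1),\qquad 1\le t\le d.\tag{2}$$

An *adjustment* is a matrix $B\in\mathbb R^{d\times m}$, chosen from $X$ alone, such that $(D,WB)$ has full column rank. Let $J=J_B$ be the projection onto the orthogonal complement of the columns of $WB$, and set
$$\tilde D=JD,\quad \Sigma_k=(\tilde D^T\tilde D)^{-1},\quad H=\tilde D\Sigma_k\tilde D^T,\quad \check W=(J-H)W,\quad \check Y=(J-H)Y.$$

**Definition 2 (Adjusted prior).** Take $\eta\sim\Pi$, $\beta^*\in\mathbb R^k$ with density $g$, and $\alpha\in\mathbb R^m$ with a flat prior, all independent. Put
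$$\beta_{-k}=\eta+B\alpha,\qquad \beta_{1:k}=\beta^*-\Sigma_k\tilde D^TW\eta.\tag{3}$$

The case $m=0$, written $B=\emptyset$, has $J=I_n$ and gives the prior of CLRT. We use their choice $g\propto1$; other choices are treated in Remark 1. By orthogonality,
$$\|Y-X\beta\|_2^2=\|(I-J)(Y-X\beta)\|_2^2+\|HY-\tilde D\beta^*\|_2^2+\|\check Y-\check W\eta\|_2^2.$$
Integrating out $\alpha$ turns the first factor of the likelihood into a constant. Hence $\beta^*$ and $\eta$ are independent under the posterior, with
$$\beta^*\mid Y\sim\mathcal N_k(\Sigma_k\tilde D^TY,\Sigma_k),\qquad d\Pi(\eta\mid Y)\propto e^{-\|\check Y-\check W\eta\|_2^2/2}\,d\Pi(\eta).\tag{4}$$

### 2.2 Variational approximation and sampling scheme

Let $\mathcal Q$ be the family of product measures $\bigotimes_{j=1}^d[q_j\mathcal N(m_j,\tau_j^2)+(1-q_j)\delta_0]$. The *gap* of $Q\in\mathcal Q$ is
$$\mathrm{KL}(Q\,\|\,\Pi(\cdot\mid Y))-\inf_{Q'\in\mathcal Q}\mathrm{KL}(Q'\,\|\,\Pi(\cdot\mid Y)).$$
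CLRT take $\hat Q$ to have gap zero. We allow a positive gap. To sample from the VB posterior of $\beta_{1:k}$, draw $\eta\sim\hat Q$, draw $\beta^*$ independently from (4), and apply (3). An adjustment therefore changes only the projection applied to the data before fitting.

### 2.3 Choice of adjustment

Suppose first that the rows $x$ of $X$ are i.i.d. $\mathcal N_p(0,\Sigma)$. Call a deterministic $B$ *sufficient* if $x_{1:k}$ and $x_{-k}$ are independent given $B^Tx_{-k}$.

**Example 1 (Uncorrelated target).** If $\Sigma_{1:k,-k}=0$, then $B=\emptyset$ is sufficient.

**Example 2 (The designs simulated by CLRT).** If $\Sigma_{ij}=\rho^{|i-j|}$, take $WB=X_{k+1}$. If $\Sigma$ has unit diagonal and all other entries equal to $\rho$, take $WB=\sum_{j>k}X_j$. These choices are sufficient by the Markov property and by exchangeability, respectively. Neither depends on $\rho$.

**Example 3 (Known covariance).** A basis of the range of $\Sigma_{-k,-k}^{-1}\Sigma_{-k,1:k}$ is sufficient, with $m\le k$.

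For a general design we take $WB=W_N$ for a set of columns $N$. Write $J_N$ for the corresponding projection and $\mathrm{RSS}(N)=\|J_ND\|_F^2$.

**Algorithm 1 (Stepwise adjustment with threshold $\kappa>0$).** Start from $N=\emptyset$. Make either of the following moves until neither is possible.

1. Add an index that lowers RSS by more than $3\kappa$.
2. Delete an index whose removal raises RSS by less than $\kappa$.

Each move lowers $\mathrm{RSS}(N)+2\kappa|N|$ by more than $\kappa$. The number of moves, and hence $|N|$, is thus at most $k\|X\|^2/\kappa$.

## 3 Theoretical guarantees

Let $\hat\beta_k=\beta^0_{1:k}+\Sigma_k\tilde D^T\varepsilon$. Given $X$, its law is exactly $\mathcal N_k(\beta^0_{1:k},\Sigma_k)$. Define
$$\mathrm{TV}_n=\big\|\mathcal L_{\mathrm{VB}}\big(\Sigma_k^{-1/2}(\beta_{1:k}-\hat\beta_k)\big)-\mathcal N_k(0,I_k)\big\|_{TV}\in[0,1].$$
The *semiparametric BvM* holds if $\mathrm{TV}_n\to0$ in probability. For $B=\emptyset$ this is the definition of CLRT. It implies that equal-tailed credible intervals have the correct asymptotic coverage.

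We assume (2) throughout. Fix $A_5>0$. We say that a matrix $Z$ satisfies **(P)** if $\lambda\ge p^{-A_5}\|W\|$ and at least one of the following holds:

(i) $\lambda\|\eta^0\|_1\le A_5R^2$;

(ii) $\lambda\|u_{S_0}\|_1\le A_5R\|Zu\|_2$ whenever $\|u_{S_0^c}\|_1\le7\|u_{S_0}\|_1$.

Alternative (ii) for $\check W$ follows from the compatibility condition of CLRT and their bound $\lambda\le4\|\check W\|\sqrt{\log d}$. Alternative (i) needs no compatibility. It allows coefficients of order $\log p$ when $\lambda=1$, and of any fixed polynomial order in $p$ when $\lambda$ is small. Our upper bounds assume that, for a deterministic $\Delta_n\le A_5R^2$,
$$\text{whp, }\check W\text{ satisfies (P) and }\hat Q\text{ has gap at most }\Delta_n.\tag{5}$$

Let $\vartheta(t)$ be the smallest constant such that $\|HWu\|_2\le\vartheta(t)\|\check Wu\|_2$ whenever $|S_u|\le t$, with $\vartheta(t)=\infty$ if there is none.

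**Theorem 1 (General designs).** *Assume (5). There is a constant $C_1$ such that whp*
$$\mathrm{TV}_n\le C\,\vartheta(C_1s)\sqrt{s\log p}.$$
*If the adjustment comes from Algorithm 1 and $\tilde\phi^X(k+k\|X\|^2/\kappa+C_1s)\ge\phi>0$ whp, then whp*
$$\mathrm{TV}_n\le\frac{C\,s\sqrt{\kappa\log p}}{\phi^2\|X\|}.$$

Since $\vartheta(t)\le\sqrt t\,\|HW\|/(\|\check W\|\tilde\phi^{\check W}(t))$, the first bound with $B=\emptyset$ recovers the BvM of CLRT under (1), now with a rate. The second bound does not require small correlations. Taking $\kappa=k\|X\|^2/t_n$, it gives the BvM whenever $\tilde\phi^X(2t_n)$ is bounded away from zero for some $t_n\gg ks^2\log p$.

**Remark 1 (Other priors).** Suppose $\log g$ is $c_g$-Lipschitz for the Euclidean norm. By the Gaussian log-Sobolev inequality, the posterior of $\beta^*$ is within KL divergence $c_g^2\|\Sigma_k\|_{op}/2$ of the normal law in (4). By Pinsker's inequality, $\mathrm{TV}_n$ then changes by at most $c_g\|\Sigma_k\|_{op}^{1/2}/2$. In particular, the extra factor $k$ that CLRT insert in (1) for such priors is unnecessary.

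**Theorem 2 (Nearly linear sparsity).** *Let $D=M+\Xi$, where $\Xi$ is independent of $(W,M)$, which may be deterministic. Suppose that*
$$\|\mathrm{tr}(U^T\Xi)\|_{\psi_2}\le A_6\|U\|_F\quad\text{for all }U\in\mathbb R^{n\times k}.\tag{6}$$
*Assume (5). Suppose that, for a deterministic finite family $\mathcal B$ and a number $b_n$, whp*
$$B\in\mathcal B,\qquad\|JM\|_{op}\le b_n,\qquad\sigma_{\min}(\tilde D)\ge\sqrt n/A_6.$$
*Put $K_n=k+\log p+\log|\mathcal B|+b_n^2+\Delta_n$. If $K_n\,s\log p=o(n)$, then*
$$\mathrm{TV}_n=O_P\big(\sqrt{K_n\,s\log p/n}\big).$$

Condition (6) holds when the rows of $\Xi$ are independent, centered and uniformly sub-Gaussian. For centered randomized treatments, take $M=0$, $B=\emptyset$ and $\Delta_n=0$. The VB posterior of CLRT then satisfies the BvM when $(k+\log p)s\log p=o(n)$. Under (P)(i), the columns of $W$ may be arbitrarily collinear.

Theorems 1 and 2 together cover unknown correlation. Write $\Omega_k=(\Sigma^{-1})_{1:k,1:k}$, the usual efficient covariance.

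**Corollary 3 (Unknown covariance).** *Let the rows $x$ of $X$ be i.i.d., centered and uniformly sub-Gaussian, with covariance $\Sigma$ whose eigenvalues are bounded away from $0$ and $\infty$. Use Algorithm 1 with $\kappa=Lk\log p$, for a sufficiently large constant $L$, and assume (5).*

*(a) If $ks^2\log^2p=o(n)$, the BvM holds, and $n\Sigma_k\preceq(1+C/\sqrt L)\,\Omega_k$ whp, with $C$ independent of $L$.*

*(b) Suppose $x_{1:k}=\Theta^Tx_{-k}+\xi$, where $\xi$ is independent of $x_{-k}$ and $\Theta$ has at most $s_1\ge1$ non-zero rows. If $\Delta_n=O(\log p)$ and $k\,s\,s_1\log^2p=o(n)$, the BvM holds, and $\|n\Sigma_k-\Omega_k\|_{op}\to0$ in probability.*

The procedure uses neither $s$ nor $s_1$. For $k=1$, the order of sparsity in (a) cannot in general be raised without structure on $\Sigma$ (Cai and Guo, 2017).

**Theorem 4 (Exact rate for Gaussian designs).** *Let the rows of $X$ be i.i.d. $\mathcal N_p(0,\Sigma)$ with $\Sigma$ positive definite, and let $\hat Q$ be a function of $(\check W,\check Y)$.*

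*(a) Let $B$ be sufficient with $k+m\le n/2$, and assume (5). If $ks\log p=o(n)$, then*
$$\mathrm{TV}_n=O_P\big(\sqrt{ks\log p/n}\big).$$

*(b) Let $\Sigma=I_p$, $B=\emptyset$ and $k+\log p=o(n)$, and let $\hat Q$ have gap at most $1$. For all sequences $1\le s\le d$ and $\lambda>0$, there are $s$-sparse vectors $\beta^0$ with $\|\beta^0\|_\infty\le\sqrt{\log p/n}$ such that*
$$\liminf_{n\to\infty}P\Big(\mathrm{TV}_n\ge c\min\big\{1,\sqrt{ks\log p/n}\big\}\Big)\ge\frac18.$$

The vectors in (b) satisfy (P)(i) whenever $\lambda\le A_5\sqrt{n\log p}$. So in the setting of (b), with $\lambda$ in the range used by CLRT, the BvM holds for all $s$-sparse truths satisfying (P) **if and only if $ks\log p=o(n)$**.

In (a), $\Sigma_k^{-1}$ is Wishart with $n-m$ degrees of freedom and scale $\Omega_k^{-1}$. In Examples 1–3 the posterior covariance is therefore asymptotically $\Omega_k/n$.

**Remark 2 (Computation).** Theorem 1, Corollary 3(a) and Theorem 4(a) do not need a global minimizer. Let $\tilde\eta$ be computed from $(\check W,\check Y)$, and suppose that whp $|S_{\tilde\eta}|\le Cs$ and
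$$\|\check W(\tilde\eta-\eta^0)\|_2^2+\lambda\|\tilde\eta-\eta^0\|_1\le CR^2.$$
These are the usual guarantees for the LASSO. Under (P), the measure $Q^{\tilde\eta}$ defined in the proof of Lemma 1 then has gap $O(R^2)$ whp. The same holds for the output of any descent algorithm started there, including exact coordinate ascent.

Our last result shows that an adjustment is necessary in correlated designs.

**Proposition 5.** *Let $k=1$, $B=\emptyset$ and $\log p=o(n)$, and let $\hat Q$ have gap at most $1$. Let the rows of $X$ be i.i.d. $\mathcal N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and $|\Sigma_{12}|\sqrt{\log p}\to\infty$. There are $1$-sparse vectors $\beta^0$ for which $\mathrm{TV}_n\to1$ in probability and the coverage of every fixed-level equal-tailed credible interval tends to zero.*

## 4 Discussion

The method of CLRT remains valid up to nearly linear sparsity, and a change in its preprocessing step extends it to correlated designs. Some questions remain open. When $k\ll\log p$, Theorem 2 loses up to a factor $\log p$ against Theorem 4, and we do not know whether this is necessary. At nearly linear sparsity, Theorem 2 also needs a small optimization gap.

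For unknown Gaussian covariance and $k=1$, the debiased LASSO requires only $\min(s,s_1)\log p=o(\sqrt n)$ and $\max(s,s_1)\log p=o(n)$ (Bellec and Zhang, 2022). Corollary 3 allows non-Gaussian designs but does not cover all of that range. Finally, our proofs use Gaussian noise of known variance.

## Supplementary material

## A Proofs

Write $h=\eta-\eta^0$. For $Z\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $Q\in\mathcal Q$, define
$$\ell_y(\eta)=\tfrac12\|Zh\|_2^2-y^TZh,\qquad F^Z_y(Q)=E_Q\ell_y+\mathrm{KL}(Q\|\Pi),$$
$$\mathrm{gap}^Z_y(Q)=F^Z_y(Q)-\inf_{\mathcal Q}F^Z_y,\qquad\mu_Q=E_QZh,\qquad\rho_Q^2=E_Q\|Zh\|_2^2.$$
Since $\check Y=\check W\eta^0+(J-H)\varepsilon$, the gap of Section 2.2 equals $\mathrm{gap}^{\check W}_\varepsilon$. These quantities are continuous in the parameters of $Q$, so the suprema below can be taken over countable sets. Let $\bar h=E_{\hat Q}h$ and
$$\mathcal E=E_{\hat Q}\|HWh\|_2^2.$$

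### A.1 Proofs of the main results

**Proof of Theorem 1.**

*Step 1: Reduction to $\mathcal E$.* Put $G=\Sigma_k^{1/2}\tilde D^TW$, so that $\|Gu\|_2=\|HWu\|_2$. We have $\Sigma_k\tilde D^TY=\hat\beta_k+\Sigma_k\tilde D^TW\eta^0$. By (3) and (4), the standardized VB posterior is
$$\int\mathcal N_k(-Gh,I_k)\,d\hat Q(\eta).\tag{7}$$
Convexity and Pinsker's inequality give $\mathrm{TV}_n\le\frac12\sqrt{\mathcal E}$.

*Step 2: Contraction.* Condition on $X$ and apply Lemma 1 with $Z=\check W$. Since $\zeta(\varepsilon)\le R^2$ whp, there is a constant $C_1$ such that whp
$$E_{\hat Q}\|\check Wh\|_2^2\le CR^2,\qquad s+4E_{\hat Q}|S_\eta|\le C_1s.\tag{8}$$
Lemma 2 now gives
$$\mathcal E\le C\vartheta(C_1s)^2R^2,\tag{9}$$
which proves the first claim.

*Step 3: The stepwise adjustment.* If $JW_j\ne0$, adding $j$ lowers RSS by $\|\tilde D^TW_j\|_2^2/\|JW_j\|_2^2$. Hence, when Algorithm 1 stops,
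$$\|\tilde D^TW_j\|_2\le\sqrt{3\kappa}\,\|X\|\ \text{ for all }j,\qquad\tilde D^TW_j=0\ \text{ for }j\in N.\tag{10}$$
For $a\in\mathbb R^k$, we can write $\tilde Da=Xv$ with $v_{1:k}=a$ and $|S_v|\le k+|N|$. Thus $\sigma_{\min}(\tilde D)\ge\phi\|X\|$.

Let $|S_u|\le C_1s$. The vectors $\check Wu$ and $Wu$ differ by a combination of the columns of $(D,W_N)$, so $\|\check Wu\|_2\ge\phi\|X\|\|u_{N^c}\|_2$. Therefore
$$\|HWu\|_2\le\frac{\|\tilde D^TWu\|_2}{\phi\|X\|}\le\frac{\sqrt{3\kappa C_1s}}{\phi}\|u_{N^c}\|_2\le\frac{\sqrt{3\kappa C_1s}}{\phi^2\|X\|}\|\check Wu\|_2.$$
This bounds $\vartheta(C_1s)$ and proves the second claim. ∎

**Proof of Theorem 2.** It suffices to show that $\mathcal E=O_P(K_nR^2/n)$.

*Step 1: A preliminary bound.* For $\mu$ in the range of $J$, we have $\tilde D^T\mu=\Xi^T\mu+(JM)^T\mu$. So whp, for all such $\mu$,
$$\|H\mu\|_2\le Cn^{-1/2}\big(\|\Xi^T\mu\|_2+b_n\|\mu\|_2\big).\tag{11}$$
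Condition on $W$. For each $B'\in\mathcal B$ and $S\subset\{1,\dots,d\}$, apply Lemma 4 to the unit ball of the column span of $J_{B'}W_S$. This ball has width at most $\sqrt{|S|}$. With $x^2=\log|\mathcal B|+(|S|+1)\log p$, the failure probabilities sum to at most $e/p$. Hence whp, for all $u$,
$$\|HWu\|_2^2\le C\,\frac{K_n+|S_u|\log p}{n}\,\|JWu\|_2^2.$$
Now $\|JWu\|_2^2=\|HWu\|_2^2+\|\check Wu\|_2^2$ and $K_n+R^2=o(n)$. It follows that whp
$$\vartheta(1)^2\le CK_n/n,\qquad\vartheta(C_1s)^2\le C(K_n+R^2)/n.$$
By (9), the theorem holds along those $n$ for which $K_n\ge R^2$. Assume from now on that $K_n<R^2$. By (9) again, $\mathcal E\le R^2$ whp.

Put $\hat\mu=JW\bar h$. Then $\|\hat\mu\|_2^2\le\mathcal E+E_{\hat Q}\|\check Wh\|_2^2\le CR^2$ whp. The coordinates of $\eta$ are independent under $\hat Q$, so whp
$$\begin{aligned}\mathcal E&=\|H\hat\mu\|_2^2+\sum_j\|HW_j\|_2^2\,\mathrm{Var}_{\hat Q}(\eta_j)\\&\le\|H\hat\mu\|_2^2+\vartheta(1)^2E_{\hat Q}\|\check Wh\|_2^2\le\frac Cn\big(\|\Xi^T\hat\mu\|_2^2+K_nR^2\big).\end{aligned}\tag{12}$$
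The last step uses (8) and (11).

*Step 2: Removing the target columns from the objective.* For every $Q$,
$$F^{JW}_\varepsilon(Q)=F^{\check W}_\varepsilon(Q)+\tfrac12E_Q\|H(\varepsilon-Wh)\|_2^2-\tfrac12\|H\varepsilon\|_2^2.$$
The middle term is non-negative and the last does not depend on $Q$. Thus whp
$$\mathrm{gap}^{JW}_\varepsilon(\hat Q)\le\Delta_n+\tfrac12E_{\hat Q}\|H(\varepsilon-Wh)\|_2^2\le\Delta_n+\|H\varepsilon\|_2^2+\mathcal E.$$
Let $\hat t$ be the smallest element of $\{1,2,4,\dots\}$ that exceeds the left side. Since $\|H\varepsilon\|_2^2\sim\chi^2_k$,
$$\hat t\le O_P(K_n)+2\mathcal E,\qquad\text{and in particular }\hat t=O_P(R^2).\tag{13}$$

*Step 3: A uniform bound over near-minimizers.* Let $\mathcal B_0$ consist of those $B'\in\mathcal B$ for which $J_{B'}W$ satisfies (P). Since $\|JWu\|_2\ge\|\check Wu\|_2$, we have $B\in\mathcal B_0$ whp.

For $B'\in\mathcal B_0$, let $T_{B'}(t)$, $\zeta_{B'}$ and $\Gamma_{B'}$ be the objects of Lemmas 1 and 3 for $Z=J_{B'}W$. They depend only on $(W,\varepsilon)$, and so are independent of $\Xi$.

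Condition on $(W,\varepsilon)$. Apply Lemma 4 to $T_{B'}(2^l)$ for every $B'\in\mathcal B_0$ and $l\ge0$, with $x^2=\log|\mathcal B|+\log p+l$. The failure probabilities sum to at most $2/p$. Lemma 1 bounds the radii of these sets and Lemma 3 bounds their widths. Since $\hat\mu\in T_B(\hat t)$ and $l\le2^l$, whp
$$\|\Xi^T\hat\mu\|_2^2\le C\big[\Gamma_B^2\,\hat t+\hat t^2+(K_n+\hat t)(\hat t+R^2+\zeta_B)\big].$$
The adjustment $B$ is a function of $X$. Conditioning on $X$ therefore gives $\Gamma_B=O_P(R)$ and $\zeta_B=O_P(1)$. By (13), the right side is $O_P(R^2)(K_n+\hat t)$. Substituting in (12) and using (13) again,
$$\mathcal E\le O_P(K_nR^2/n)+O_P(R^2/n)\,\mathcal E.$$
Since $R^2/n\to0$, the last term can be absorbed into the left side. ∎

**Proof of Theorem 4.**

*Step 1: Conditional independence.* Let $\Omega=\mathrm{Cov}(x_{-k}\mid B^Tx_{-k})$. By sufficiency, $W=WB\Lambda+W'$ for a deterministic matrix $\Lambda$. Here $W'$ has i.i.d. $\mathcal N(0,\Omega)$ rows and is independent of $(D,WB,\varepsilon)$.

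The projections $H$ and $J-H$ are functions of $(D,WB)$. They are mutually orthogonal and both annihilate $WB$. Consequently, given $\mathcal F=\sigma(D,WB,\check W,\varepsilon)$, the $k$ rows of $G$ are i.i.d. $\mathcal N(0,\Omega)$. Since $\hat Q$ is $\mathcal F$-measurable,
$$E[\mathcal E\mid\mathcal F]=k\,E_{\hat Q}\,h^T\Omega h.\tag{14}$$
In an orthonormal basis of the range of $J-H$, the matrix $\check W$ has $n-k-m\ge n/2$ i.i.d. $\mathcal N(0,\Omega)$ rows. By Lemma 6, whp
$$u^T\Omega u\le8\|\check Wu\|_2^2/n\quad\text{whenever }|S_u|\le cn/\log p.\tag{15}$$

*Step 2: Upper bound.* By (8), (15) and Lemma 2, $E_{\hat Q}h^T\Omega h\le CR^2/n$ whp. Part (a) follows from (14) and Markov's inequality.

*Step 3: A signal that is missed.* In (b) we have $\Omega=I_d$. Let $a\in(0,1)$ be a small constant; the constants $C$ below do not depend on it. Put
$$x^2=a^2\min(n/k,\,s\log p),\qquad s'=\lceil x^2/(a\log p)\rceil\le s.$$
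Take $\beta^0_{1:k}=0$, and let $\eta^0$ have $s'$ equal non-zero entries with $n\|\eta^0\|_2^2=x^2$. Then $x\to\infty$, $\|\eta^0\|_\infty^2\le a\log p/n$, and $\|\check W\eta^0\|_2\le2x$ whp.

By Lemma 5, whp
$$E_{\hat Q}|S_\eta|\le Cx^2/\log p\le Ca^2n/\log p,\qquad E_{\hat Q}\|\check W\eta\|_2^2\le Cx^2.$$
For small $a$, (15) and Lemma 2 with $v=0$ then give $E_{\hat Q}\|\eta\|_2^2\le C\|\eta^0\|_2^2$. By Cauchy–Schwarz,
$$|E_{\hat Q}\eta^T\eta^0|\le\|\eta^0\|_\infty\big(E_{\hat Q}|S_\eta|\;E_{\hat Q}\|\eta\|_2^2\big)^{1/2}\le C\sqrt a\,\|\eta^0\|_2^2.$$
So for small $a$, on an event in $\mathcal F$ that holds whp,
$$\|\bar h\|_2\ge\tfrac12\|\eta^0\|_2,\qquad E_{\hat Q}\|h\|_2^2\le C\|\eta^0\|_2^2.$$

*Step 4: Lower bound.* Put $\theta=\sqrt k\|\eta^0\|_2=a\min\{1,\sqrt{ks\log p/n}\}$. Work on the last event, conditionally on $\mathcal F$. Then $\|G\bar h\|_2^2/\|\bar h\|_2^2\sim\chi^2_k$, and $P(\chi^2_k\ge k/4)\ge3/16$ by the Paley–Zygmund inequality. By (14), $\mathcal E\le C\theta^2$ with probability at least $15/16$. So with probability at least $1/8$, both $\|G\bar h\|_2\ge\theta/4$ and $\mathcal E\le C\theta^2$.

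Let $v=-G\bar h/\|G\bar h\|_2$. The law (7) gives the half-space $\{z:v^Tz>0\}$ mass $E_{\hat Q}\Phi(-v^TGh)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(t)\ge\frac12+t/\sqrt{2\pi}-t^2$,
$$\mathrm{TV}_n\ge\frac{\theta}{4\sqrt{2\pi}}-C\theta^2\ge\frac{\theta}{20}$$
when $a$ is small enough. ∎

**Proof of Proposition 5.** Choose $x$ with $|\Sigma_{12}|x\to\infty$ and $x^2=o(\log p)$. Let $\beta_2^0=x/\sqrt n$ be the only non-zero entry of $\beta^0$. Then $\|\check W\eta^0\|_2\le2x$ whp, and Lemma 5 gives $\hat Q(\eta\ne0)\le Cx^2/\log p\to0$ whp. By (7), the standardized VB posterior is within $o_P(1)$ of $\mathcal N(G\eta^0,1)$ in total variation. Moreover,
$$G\eta^0=\frac{x\,X_1^TX_2}{\sqrt n\,\|X_1\|_2}=\Sigma_{12}\,x\,(1+o_P(1))+O_P(x/\sqrt n),$$
which diverges in absolute value. The standardized truth $\|X_1\|_2(\beta_1^0-\hat\beta_1)$ is standard normal. Both claims follow. ∎

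### A.2 Technical lemmas

In Lemmas 1, 3 and 5 the matrix $Z$ is fixed, and we drop it from the notation. Lemma 1 is a version, uniform over $\mathcal Q$, of the contraction bounds of Castillo, Schmidt-Hieber and van der Vaart (2015) and Ray and Szabó (2022). Like the latter, it uses the duality inequality
$$E_Qf\le\mathrm{KL}(Q\|\Pi)+\log\int e^f\,d\Pi.\tag{16}$$

**Lemma 1.** *Let $Z$ satisfy (P) and $\|Z\|\le\|W\|$. There are a constant $C_0\ge1$ and a function $\zeta\ge0$ with $E\zeta(\varepsilon)\le5$ such that, for all $y\in\mathbb R^n$ and $Q\in\mathcal Q$,*
$$\rho_Q^2+|y^T\mu_Q|+E_Q|S_\eta|\log p\le C_0\big(\mathrm{gap}_y(Q)+R^2+\zeta(y)\big).$$

*Proof.* Put $\tau=1/\max(\|Z\|,\lambda)$, so that $p^{-A_5}\le\lambda\tau\le1$. For $v\in\mathbb R^d$, let $Q^v\in\mathcal Q$ have coordinates $\mathcal N(v_j,\tau^2)$ on $S_v$ and zero elsewhere. By (2), $\nu(0)\ge1/2$ and $-\log\Pi(S_\eta=S)\le C(|S|+1)\log p$. Each $j\in S_v$ adds to $\mathrm{KL}(Q^v\|\Pi)$ the amount
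$$\log\frac{2}{\lambda\tau\sqrt{2\pi e}}+\lambda E|\eta_j|\le C\log p+\lambda|v_j|.$$
Also $E_{Q^v}\ell_y\le\ell_y(v)+|S_v|/2$. Hence
$$F_y(Q^v)\le\ell_y(v)+\lambda\|v\|_1+C(|S_v|+1)\log p.\tag{17}$$
Taking $v=\eta^0$ gives $\inf F_y\le\lambda\|\eta^0\|_1+CR^2$.

Let $\omega(\eta)=\lambda(\|\eta^0\|_1-\|\eta\|_1+\frac12\|h\|_1)$. The triangle inequality gives both
$$\omega\le\tfrac32\lambda\|\eta^0\|_1\qquad\text{and}\qquad\omega\le\tfrac\lambda2\big(3\|h_{S_0}\|_1-\|h_{S_0^c}\|_1\big).$$
Under either alternative of (P), it follows that $\omega\le CR^2+CR\|Zh\|_2$.

Define $d\Pi'=e^{\lambda\|\eta^0\|_1-\omega}\,d\Pi$. Since $\int\frac\lambda2e^{-\lambda|t|/2}dt=2$, we have $\Pi'(|S_\eta|=t)\le2^t\nu(t)$. By (2),
$$\int d^{A_4|S_\eta|/2}\,d\Pi'\le\sum_{t\ge0}(2A_2d^{-A_4/2})^t\le2.$$
Let $P_S$ be the projection onto the column span of $Z_S$, and put
$$I_1(y)=\int e^{-\ell_y}\,d^{A_4|S_\eta|/2}\,d\Pi',\qquad I_2(y)=\sum_S(2d)^{-|S|}e^{\|P_Sy\|_2^2/4}.$$
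Since $Ee^{-\ell_\varepsilon(\eta)}=1$ and $Ee^{\chi_t^2/4}=2^{t/2}$, we have $EI_1(\varepsilon)\le2$ and $EI_2(\varepsilon)\le3$. Set $\zeta=\log\max(1,I_1,I_2)$, so that $E\zeta(\varepsilon)\le5$. For every $u$,
$$|y^TZu|\le\|P_{S_u}y\|_2\|Zu\|_2\le2\big(|S_u|\log(2d)+\log I_2(y)\big)^{1/2}\|Zu\|_2.\tag{18}$$

Apply (16) first with $f=\lambda\|\eta^0\|_1-\omega-\ell_y+\frac{A_4}2|S_\eta|\log d$, and then with $f=\lambda\|\eta^0\|_1-\omega$. This gives
$$\tfrac{A_4}2E_Q|S_\eta|\log d\le F_y(Q)-\lambda\|\eta^0\|_1+E_Q\omega+\zeta(y),\tag{19}$$
$$\tfrac12\rho_Q^2-y^T\mu_Q\le F_y(Q)-\lambda\|\eta^0\|_1+E_Q\omega+\log2.\tag{20}$$
With $r^2=\mathrm{gap}_y(Q)+R^2+\zeta(y)$, both right sides are at most $C(r^2+r\rho_Q)$. By (18), (19) and Cauchy–Schwarz,
$$|y^T\mu_Q|\le C\rho_Q(r^2+r\rho_Q)^{1/2}.$$
Then (20) gives $\rho_Q^2\le C(r^2+r\rho_Q+r^{1/2}\rho_Q^{3/2})$, so $\rho_Q\le Cr$. The bounds on the other two terms follow. ∎

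*Verification of Remark 2.* Letting the gap tend to zero in (20) gives $\inf F_y\ge\lambda\|\eta^0\|_1-C(R^2+\zeta(y))$. By (18), $\ell_\varepsilon(\tilde\eta)\le CR^2$ whp. Now apply (17) with $v=\tilde\eta$.

**Lemma 2.** *Let $Q\in\mathcal Q$ and $v\in\mathbb R^d$. Let $U,V$ be matrices such that $\|Uu\|_2\le L\|Vu\|_2$ whenever $|S_u|\le\max(1,|S_v|+4E_Q|S_\eta|)$. Then*
$$E_Q\|U(\eta-v)\|_2^2\le17L^2E_Q\|V(\eta-v)\|_2^2.$$

*Proof.* Let $\bar\eta=E_Q\eta$ and $r^2=E_Q\|V(\eta-v)\|_2^2$. By independence of the coordinates and the hypothesis for $1$-sparse $u$,
$$E_Q\|U(\eta-\bar\eta)\|_2^2=\sum_j\|U_j\|_2^2\mathrm{Var}_Q(\eta_j)\le L^2r^2.$$
Three applications of Markov's inequality show that some point $\eta$ satisfies
$$|S_\eta|\le4E_Q|S_\eta|,\qquad\|V(\eta-v)\|_2\le2r,\qquad\|U(\eta-\bar\eta)\|_2\le2Lr.$$
At this point $\|U(\eta-v)\|_2\le2Lr$, and so $\|U(\bar\eta-v)\|_2\le4Lr$. Adding the squared bias and the variance finishes the proof. ∎

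The next lemma shows that near-minimizers have width of order $R$, whereas Lemma 1 alone suggests only the order $R^2$. The proof perturbs the noise, a device familiar from the study of Gaussian optimization problems (Chatterjee, 2014). It also uses the Maurey–Pisier rotation (Pisier, 1986).

**Lemma 3 (Width of the near-minimizers).** *Under the conditions of Lemma 1, let $T(t)=\{\mu_Q:Q\in\mathcal Q,\ \mathrm{gap}_\varepsilon(Q)<t\}$. There is $\Gamma=\Gamma(\varepsilon)\ge0$ with $E\Gamma\le CR$ such that*
$$w(T(t))\le\Gamma\sqrt t+Ct\qquad\text{for all }t\in\{1,2,4,\dots\}.$$

*Proof.* The function $\Psi(y)=-\inf_{\mathcal Q}F_y$ is a supremum of affine functions and is at most $\|y\|_2^2/2$. It is therefore convex and locally Lipschitz. By definition,
$$\Psi(y+v)-\Psi(y)=\sup_Q\{v^T\mu_Q-\mathrm{gap}_y(Q)\}.\tag{21}$$
Since $\|\mu_Q\|_2\le\rho_Q$, Lemma 1 bounds (21) by $\|v\|_2\sqrt{C_0(R^2+\zeta(y))}+C_0\|v\|_2^2/4$. Hence, for almost every $y$,
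$$\|\nabla\Psi(y)\|_2^2\le C_0(R^2+\zeta(y)).\tag{22}$$
Taking $v=\delta y$ in (21) and using the bound on $y^T\mu_Q$ in Lemma 1 gives
$$\Psi((1+\delta)y)-\Psi(y)\le\delta C_0(R^2+\zeta(y)),\qquad0\le\delta\le1/C_0.\tag{23}$$

Let $z$ be an independent copy of $\varepsilon$, and put $\varepsilon_u=\varepsilon\cos u+z\sin u$. Fix $0<\tau\le C_0^{-1/2}$ and let $\theta=\arctan\tau$, so that $\varepsilon+\tau z=\sqrt{1+\tau^2}\,\varepsilon_\theta$. By (21) and (23),
$$\begin{aligned}\tau\sup_{\mu\in T(t)}z^T\mu&\le t+\Psi(\varepsilon+\tau z)-\Psi(\varepsilon)\\&\le t+C_0\tau^2R^2+\big[C_0\tau^2\zeta(\varepsilon_\theta)+|\Psi(\varepsilon_\theta)-\Psi(\varepsilon)|\big].\end{aligned}\tag{24}$$
For each $u$, the vectors $\varepsilon_u$ and $\dot\varepsilon_u=d\varepsilon_u/du$ are independent and standard normal. So by (22),
$$E|\Psi(\varepsilon_\theta)-\Psi(\varepsilon)|\le\int_0^\theta E|\nabla\Psi(\varepsilon_u)^T\dot\varepsilon_u|\,du\le\theta\,E\|\nabla\Psi(\varepsilon)\|_2\le C\tau R.$$
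The bracket in (24) thus has expectation at most $C\tau R$.

Choose $\tau=\min(C_0^{-1/2},\sqrt t/R)$, divide (24) by $\tau$ and integrate over $z$. We obtain
$$w(T(t))\le Ct+CR\sqrt t+U_t(\varepsilon),\qquad U_t\ge0,\quad EU_t\le CR.$$
Take $\Gamma=CR+\sum_{l\ge0}2^{-l/2}U_{2^l}$. ∎

**Lemma 4.** *Let $\Xi$ satisfy (6), and let $T\subset\mathbb R^n$ be a fixed non-empty set with $\sup_{\mu\in T}\|\mu\|_2\le r$, where $r>0$. For $x\ge0$, with probability at least $1-e^{-x^2}$,*
$$\sup_{\mu\in T}\|\Xi^T\mu\|_2\le C\big(w(T)+(\sqrt k+x)r\big).$$

*Proof.* We use Talagrand's comparison theorem in the form of Liaw et al. (2017, Theorem 4.1). It concerns a process $(V_t)$ on a bounded Euclidean set $T'$ with $\|V_t-V_{t'}\|_{\psi_2}\le K\|t-t'\|_2$. With probability at least $1-e^{-x^2}$,
$$\sup_{t,t'\in T'}|V_t-V_{t'}|\le CK\big(w(T')+x\,\mathrm{diam}\,T'\big).$$
Take $T'=T\times\{a\in\mathbb R^k:\|a\|_2\le r\}$ and $V_{\mu,a}=\mu^T\Xi a/r$. The increment condition follows from (6) and
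$$\|\mu a^T-\mu'a'^T\|_F/r\le\|\mu-\mu'\|_2+\|a-a'\|_2.$$
Finally, $V_{\mu,0}=0$, $w(T')\le w(T)+r\sqrt k$ and $\mathrm{diam}\,T'\le3r$. ∎

**Lemma 5 (Weak signals).** *Let $\lambda>0$ be arbitrary, and suppose $\|Z\eta^0\|_2\le2x$ with $x\to\infty$. Then whp, uniformly in $Z$, every $Q$ with $\mathrm{gap}_\varepsilon(Q)\le1$ satisfies*
$$E_Q|S_\eta|\log p+E_Q\|Z\eta\|_2^2\le Cx^2.$$

*Proof.* Put $f=-\ell_\varepsilon+\frac{A_4}2|S_\eta|\log d$. By (2), $E\int e^fd\Pi\le2$. So whp each of $\log\int e^fd\Pi$, $\log I_2(\varepsilon)$ and $|\varepsilon^TZ\eta^0|$ is at most $x^2$. On this event,
$$F_\varepsilon(Q)\le F_\varepsilon(\delta_0)+1=\tfrac12\|Z\eta^0\|_2^2+\varepsilon^TZ\eta^0-\log\nu(0)+1\le4x^2.$$
Then (16) gives $E_Q|S_\eta|\log p\le Cx^2$.

Let $r^2=E_Q\|Z\eta\|_2^2$. Using $\mathrm{KL}\ge0$ and (18), which does not need (P), we get $\frac12\rho_Q^2\le5x^2+Cxr$. Since $r^2\le2\rho_Q^2+8x^2$, it follows that $r\le Cx$. ∎

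## B Design matrix conditions

**Lemma 6.** *Let $U$ have at most $p$ columns and $n'$ i.i.d. centered rows with covariance $\Omega$. Suppose $\|U_{1\cdot}v\|_{\psi_2}\le C\|\Omega^{1/2}v\|_2$ for all $v$. With probability at least $1-e/p$, for all $v$,*
$$\big|\|Uv\|_2-\sqrt{n'}\,\|\Omega^{1/2}v\|_2\big|\le C\sqrt{|S_v|\log p}\;\|\Omega^{1/2}v\|_2.$$

*Proof.* Consider an $n'\times t$ matrix $A$ with independent, isotropic, uniformly sub-Gaussian rows. With probability at least $1-e^{-x^2}$, it satisfies $|\|Aa\|_2-\sqrt{n'}|\le C(\sqrt t+x)$ for all unit vectors $a$ (Liaw et al., 2017, Corollary 1.5). Apply this to each $U_S$, whitened on the range of $\Omega_{SS}$, with $x^2=(|S|+1)\log p$. Then sum over $S$. ∎

**Proof of Corollary 3.** The constants below do not depend on $L\ge1$. By Lemma 6, whp $\|X\|\asymp\sqrt n$ and $\tilde\phi^X(cn/\log p)\ge c$. Also,
$$|N|\le k\|X\|^2/\kappa\le Cn/(L\log p).$$
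The numbers $k$ and $s$, and $s_1$ in part (b), are $o(n/\log p)$. So for large $L$, the bound on $\tilde\phi^X$ applies to all supports used below. In particular, $\sigma_{\min}(\tilde D)\ge c\sqrt n$ whp.

*(a)* Theorem 1 gives $\mathrm{TV}_n\le Cs\log p\,\sqrt{Lk/n}\to0$ whp. For the covariance, write $\tilde Da=Xv$ with $v_{1:k}=a$ and $|S_v|\le k+|N|$. Lemma 6 and the Schur complement formula give
$$\|\tilde Da\|_2^2\ge n(1-C/\sqrt L)\,v^T\Sigma v\ge n(1-C/\sqrt L)\,a^T\Omega_k^{-1}a.$$
Inverting this inequality gives the bound on $n\Sigma_k$.

*(b)* Write $D=M+\Xi$ with $M=W\Theta$. Since $\xi=E[x_{1:k}\mid\xi]$, the vector $\xi$ is centered and uniformly sub-Gaussian. Hence (6) holds.

Let $S_1$ be the row support of $\Theta$. Let $\hat\Theta$ be the least squares coefficient matrix of $D$ on $W_N$, with zero rows outside $N$. Put
$$V=W(\hat\Theta-\Theta)=\Xi-\tilde D.$$
Let $P_S$ now project onto the column span of $W_S$. Apply Lemma 4 to each column of $\Xi$ and the unit ball of each such span, with $x^2=(|S|+2)\log p$. Whp, $\|P_S\Xi\|_F^2\le Ck|S|\log p$ for all $S$.

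Expand $\|V\|_F^2=\mathrm{tr}(\Xi^TV)-\mathrm{tr}(\tilde D^TV)$. By (10), only the rows in $S_1\setminus N$ contribute to the second trace. Therefore
$$\|V\|_F^2\le\|P_{N\cup S_1}\Xi\|_F\|V\|_F+\sqrt{3\kappa s_1}\,\|X\|\,\|\hat\Theta-\Theta\|_F.$$
Since $\|X\|\|\hat\Theta-\Theta\|_F\le C\|V\|_F$, we obtain
$$\|V\|_F^2\le C\kappa\,(|N|/L+s_1).$$

Deleting $j\in N$ raises RSS by at most $\|X\|^2\|\hat\Theta_{j\cdot}\|_2^2$. Since the algorithm has stopped, this quantity is at least $\kappa$. Summing over $N\setminus S_1$,
$$\kappa(|N|-s_1)\le\|X\|^2\|\hat\Theta-\Theta\|_F^2\le C\kappa\,(|N|/L+s_1).$$
For large $L$, it follows that whp $|N|\le Cs_1$ and $\|V\|_F^2\le C\kappa s_1$.

Since $JM=-JV$, Theorem 2 applies with $b_n^2=C\kappa s_1$ and with $\mathcal B$ the family of column sets of size at most $Cs_1$. Then $K_n=O(ks_1\log p)$, which proves the BvM.

Finally, $\tilde D=\Xi-V$ with $\|V\|_F=o_P(\sqrt n)$. As $k=o(n)$, the bound quoted in the proof of Lemma 6 gives $\|\Xi^T\Xi/n-\mathrm{Cov}(\xi)\|_{op}\to0$ in probability. The claim on $n\Sigma_k$ follows from $\mathrm{Cov}(\xi)=\Omega_k^{-1}$. ∎

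## References

Antonelli, J., Parmigiani, G. and Dominici, F. (2019). High-dimensional confounding adjustment using continuous spike and slab priors. *Bayesian Anal.* 14.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Castillo, I., L'Huillier, A., Ray, K. and Travis, L. (2024). A variational Bayes approach to inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

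Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Chen, Q., Fang, Z. and Liu, R. (2025). Debiased inference via posterior corrections for high-dimensional regression. arXiv:2512.09257, version of December 2026.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica* 88.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis.* Springer. Numbering as in arXiv:1603.00897.

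Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

Yang, D. (2019). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. *Electron. J. Stat.* 13.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.
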